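\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the exact cost of trimming tensor-structured measurements of high order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suryanarayanan and Rebrova showed that rank-one (face-splitting) measurements preserve the norms of all low-rank tensors once the largest measurements are trimmed. For tensors of order $d$, their bound on the number of measurements contains a factor $C^d$. We determine how far this factor can be reduced when the rank-one rows, their lengths and the trimming level may all be chosen freely.

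Fix the side length $n\ge3$ and the distortion $\delta\in(0,1)$, and let $d\to\infty$. For rank one, $d^5$ measurements suffice. For CP rank two, the optimal number is $(\beta+o(1))^d$, and we compute $\beta=\beta(n,\delta)>1$ exactly. For every fixed CP rank $r\ge2$, bounded distortion is achievable precisely when the base exceeds an explicit threshold. This threshold does not depend on $r$, equals $2/\sqrt e$ for $n=3$, and tends to $1.328\ldots$ for large $n$. The obstruction comes from tensors of border rank two.
\end{abstract}
\maketitle

\section{Introduction}

A tensor with $d$ modes of length $n$ has $n^d$ entries, but only $rnd$ parameters if its CP rank is $r$. To compress such a tensor without giving up this economy, one can measure it against rank-one tensors. The resulting \emph{face-splitting} matrices are cheap to store and apply. Their weakness is that a low-rank input can be aligned with one of the rows, which destroys the restricted isometry property (RIP).

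Suryanarayanan and Rebrova \cite{SR} found a remedy: discard the $k$ largest measurements of each input. They prove a trimmed RIP with distortion $\delta$ on all tensors of CP rank $r$, using
\[
m\gtrsim C^d\,\delta^{-2}\,dnr\ln(n^{3d/2}/\delta)
\]
random face-splitting measurements \cite[Theorem 8]{SR}. The informal version \cite[Theorem 1]{SR} suppresses the factor $C^d$, which dominates the bound at high order.

It is not clear that this factor is needed. It enters through the variance of a squared measurement. That variance is driven by rare large values, and trimming removes exactly those. One could trim more, compensate by rescaling, and replace the random rows by a carefully designed family. For rank-one inputs, we show that such changes do remove the exponential cost. This leads to two questions: \emph{(1) Can any face-splitting design remove it beyond rank one? (2) If not, what is the best base of the exponential?}

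We answer them through two contributions:
\begin{itemize}
\item \emph{A construction.} With suitable row weights, the trimmed norm computes an $L_p$ norm of the multilinear form of the input, where $p$ is set by the number of rows. For $1<p<2$ and bounded CP rank, we compare this norm with the Frobenius norm, uniformly in $d$.
\item \emph{A lower bound for all designs.} At rank two, no face-splitting matrix, random or deterministic, has a better exponential rate than this construction, at any trimming level.
\end{itemize}

\subsection{Paper structure and roadmap.}
Let $g$ be a standard Gaussian variable, and let $\xi$ be one coordinate of a uniform point on $\mathbb S^{n-1}$. Put
\begin{equation}\label{eq:rates}
\Lambda(q)=\ln\E|\xi|^q,\qquad \beta_n(q)=e^{q\Lambda'(q)-\Lambda(q)},\qquad K(p)=\frac{(\E|g|^p)^{1/p}}{\sqrt{p-1}}.
\end{equation}
The function $\beta_n$ increases strictly from $\beta_n(0)=1$. On $(1,2]$, the function $K$ decreases strictly from $\infty$ to $1$. Our main result is the following.

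\begin{theorem}\label{thm:main}
Fix $n\ge3$ and $\delta\in(0,1)$. Let $m_r(d,\delta)$ be the least number of rows of a face-splitting matrix that, for some trimming level, has the trimmed RIP with distortion $\delta$ on the tensors of CP rank at most $r$ in $(\R^n)^{\otimes d}$. Define $p_\delta\in(1,2)$ by $K(p_\delta)^2=\frac{1+\delta}{1-\delta}$. Then:
\begin{enumerate}
\item[(a)] $m_1(d,\delta)\le d^5$ for all large $d$.
\item[(b)] $\displaystyle\lim_{d\to\infty}m_2(d,\delta)^{1/d}=\beta_n(p_\delta)$.
\item[(c)] For each fixed $r\ge2$, all limit points of $m_r(d,\delta)^{1/d}$ lie in $[\beta_n(p_\delta),\beta_n(2)]$. They converge to $\beta_n(2)$ as $\delta\to0$, and to $\beta_n(1)$ as $\delta\to1$.
\end{enumerate}
\end{theorem}

For example, $\beta_3(p)=(1+p)e^{-p/(1+p)}$. As $n\to\infty$, with $\gamma_E$ denoting Euler's constant,
\[
\beta_n(1)\to\sqrt{\pi e^{-\gamma_E}}=1.328\ldots,\qquad \beta_n(2)\to\tfrac12e^{2-\gamma_E}=2.074\ldots
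\]
In particular, a guarantee of the form $C^d\operatorname{poly}(d,n,r,1/\delta)$ for all $n$, $r$ and $\delta$ must have $C\ge2.074$, whichever face-splitting ensemble it uses.

Section~\ref{sec:prelim} collects definitions, earlier work and tools. Section~\ref{sec:upper} gives the construction. Section~\ref{sec:lower} proves the lower bound and deduces Theorem~\ref{thm:main}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and Related Work}\label{sec:prelim}

We identify tensors with their vectorizations. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a random variable, and $|y|_{(1)}\ge|y|_{(2)}\ge\cdots$ for the sorted absolute entries of a vector. The side length $n\ge3$ is fixed throughout.

\subsection{Trimmed RIP}
A matrix $A\in\R^{m\times n^d}$ is \emph{face-splitting} if each row is a Kronecker product of $d$ vectors in $\R^n$. For $1\le k<m$ and $y=Ax$, set
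\begin{equation}\label{eq:dual}
T(x)=\sum_{j>k}|y|_{(j)}^2=\max_{s\ge0}\Big(\sum_i\min(y_i^2,s)-ks\Big).
\end{equation}
The maximum is attained at $s=|y|_{(k+1)}^2$. In the notation of \cite{SR}, $\|A^x_kx\|^2=\frac m{m-k}T(x)$.

\begin{definition}[Trimmed RIP]
The pair $(A,k)$ has the trimmed RIP with distortion $\delta$ on a class of tensors if $\big|\frac m{m-k}T(x)-\|x\|^2\big|\le\delta\|x\|^2$ for every $x$ in the class.
\end{definition}

Up to a rescaling of $A$, this is the same as
\begin{equation}\label{eq:D}
\|x\|^2\le T(x)\le D^2\|x\|^2,\qquad D^2=\tfrac{1+\delta}{1-\delta}.
\end{equation}

\subsection{Dependence on the order in earlier work}
Exponential lower bounds are known for untrimmed sketches with independent random factors \cite{AK,Ahle,MA}. The subspace guarantees for such sketches in \cite{CEMT,BM} also carry exponential factors. Closest to our question, Meyer, Swartworth and Woodruff \cite{MSW} prove an exponential lower bound for every method that estimates a norm from well-conditioned rank-one queries. Their hard inputs are full Gaussian tensors with a planted spike, so their bound does not apply to inputs of low rank. Like them, we use that two random rank-one tensors have an unusually small inner product. Our bound concerns the trimmed estimator, but it needs no conditioning assumption, holds at rank two, and has the exact base.

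The row weights in Section~\ref{sec:upper} follow the idea of LePage series \cite{LWZ} and precision sampling \cite{AKO}. The test tensors in Section~\ref{sec:lower} are the classical examples of border rank two; see \cite{dSL}. The exponential profile in Lemma~\ref{lem:profile} is analogous to the one found for competing particles in \cite{RA}, though we do not use that result.

\subsection{Probabilistic and analytic tools}
Besides the theorems of Cram\'er and Cameron--Martin, we use the following facts.
\begin{enumerate}
\item[(T1)] \cite[Lemmas 5.4 and 5.5]{LV} A log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$ everywhere and at least $1/(8\sigma)$ at its mean. It has mass at least $1/e$ above its mean.
\item[(T2)] \cite{Nelson} Let $P_\rho F(u)=\E F(\rho u+\sqrt{1-\rho^2}\,g)$. If $1<p\le q$ and $\rho=\sqrt{(p-1)/(q-1)}$, then $\|P_\rho F(g)\|_q\le\|F(g)\|_p$.
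\item[(T3)] \cite{Bou} For a Brownian motion $B$ independent of $g$, the variable $\sinh B_s$ has the law of $\sqrt{Z_s}\,g$, where $Z_s=\int_0^se^{2B_v}dv$.
\item[(T4)] \cite[Theorem 5.1]{BBL} Suppose a class of sets has at most $\Pi$ traces on any $2m$ points. With probability at least $1-\varepsilon$, the empirical measure $P_m$ of $m$ independent samples from $P$ satisfies $|\sqrt{P_m}-\sqrt P|\le2\sqrt{\ln(8\Pi/\varepsilon)/m}$ on the whole class. If membership is given by one polynomial inequality of degree $b$ in $l$ parameters, then $\ln\Pi=O(l\ln(2mb))$ by \cite{Warren}.
\item[(T5)] \cite{BK} Positive semidefinite matrices satisfy $\|XY\|\le\frac12\|X^2+Y^2\|$.
\end{enumerate}
Taking $F(u)=u$ in (T2) shows that $K$ is nonincreasing. Being analytic and nonconstant, it is strictly decreasing.

Let $\PP_q$ denote the law of independent copies of $\xi$, each reweighted by $|\xi|^q/\E|\xi|^q$. Under $\PP_q$ we have $\xi^2\sim\mathrm{Beta}(\frac{1+q}2,\frac{n-1}2)$. Hence
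\begin{equation}\label{eq:tilt}
\E_q\ln|\xi|=\Lambda'(q),\qquad \E_q(\xi^{-2}-1)=\frac{n-1}{q-1}\quad(q>1),
\end{equation}
and the second expectation is infinite for $q\le1$. Since $n\ge3$, the variable $\ln|\xi|$ has a log-concave density under every $\PP_q$, and so do sums of independent copies. Also, $|\xi|$ has a nonincreasing density, so
\begin{equation}\label{eq:dom}
\PP(|\xi|\le s)\ge s\ge\PP(|g|\le s),\qquad 0\le s\le1.
\end{equation}

\section{Weighted face-splitting sketching and what trimming measures}\label{sec:upper}

Let $\theta_1,\dots,\theta_d$ be independent and uniform on $\mathbb S^{n-1}$. For $p>0$ define
\[
f_x=\langle x,\theta_1\otimes\cdots\otimes\theta_d\rangle,\qquad N_p(x)=\|f_x\|_p/\|\xi\|_p^d.
\]
Then $N_2(x)=\|x\|$ for every $x$, and $N_p(x)=\|x\|$ for every $p$ if $x$ has rank one.

\subsection{The trimmed norm as an $L_p$ norm}

\begin{theorem}\label{thm:upper}
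Fix $r$ and let $k=d^4$. Let $A$ have $m$ independent rows distributed as $w\,\theta_1\otimes\cdots\otimes\theta_d$. Let $U$ be uniform on $(0,1)$ and independent of the $\theta_j$. Consider one of the following cases:
\begin{enumerate}
\item[(a)] $p\in(0,2)$ is fixed, $w=U^{-1/p}$, and $m=\lceil\beta^d\rceil$ with $\beta>\beta_n(p)$;
\item[(b)] $p=2$, $w=1$, and $m=\lceil\beta^d\rceil$ with $\beta>\beta_n(2)$;
\item[(c)] $r=1$, $p=1/d$, $w=U^{-1/p}$, and $m=d^5$.
\end{enumerate}
There are numbers $\kappa_d>0$ such that, with probability tending to one, $T(x)=(1+o(1))\kappa_dN_p(x)^2$ uniformly over all $x$ of CP rank at most $r$.
\end{theorem}

We first record a standard tensorization argument.

\begin{lemma}\label{lem:mono}
If $0<p<q$, then $N_q(x)\le N_p(x)$ for every tensor $x$.
\end{lemma}
\begin{proof}
The form $f_x$ is linear in $\theta_1$. By rotation invariance, its $L_q(\theta_1)$ norm is $\|\xi\|_q/\|\xi\|_p$ times its $L_p(\theta_1)$ norm. Minkowski's inequality lets us move the $L_p(\theta_1)$ norm outside the $L_q$ norm in the other variables. Now use induction on $d$.
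\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $x\ne0$ let $F_x=|f_x|^p/\E|f_x|^p$. Let $\cN_x(s)$ count the rows with $|(Ax)_i|^p>s\,\E|f_x|^p$. The sets $\{a:\langle a,x\rangle^2>c\}$ have degree $2d$ in $rnd+1$ parameters. So (T4) gives, with probability at least $1-1/d$,
\begin{equation}\label{eq:vc}
\big|\sqrt{\cN_x(s)}-\sqrt{\E\cN_x(s)}\big|\le C\sqrt{d\ln(md)}\qquad\text{for all }x,s.
\end{equation}

In cases (a) and (b), take $s_0=\beta_0^d$ with $\beta_n(p)<\beta_0<\beta$. For a small fixed $\varepsilon>0$, Lemma~\ref{lem:mono} gives
\[
\E(F_x-s_0)_+\le s_0^{-\varepsilon}\,\E F_x^{1+\varepsilon}\le s_0^{-\varepsilon}e^{d[\Lambda(p+p\varepsilon)-(1+\varepsilon)\Lambda(p)]}\to0,
\]
because the bracket is $\varepsilon\ln\beta_n(p)+O(\varepsilon^2)$. In case (c), Jensen's inequality gives $F_x\le e^{-\Lambda'(0)}=:s_0$. In all three cases $m/(ks_0)\to\infty$.

In cases (a) and (c), $\E\cN_x(s)=(m/s)\,\E\min(F_x,s)$. Apply \eqref{eq:vc} at $s=(1\pm\varepsilon_d)m/j$ to get
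\[
(1-\varepsilon_d)\frac mj\le\frac{|Ax|_{(j)}^p}{\E|f_x|^p}\le(1+\varepsilon_d)\frac mj .
\]
The upper bound holds for all $j>k$, and the lower bound for $k<j\le m/(2s_0)$. We can take $\varepsilon_d=o(1)$ in case (a) and $\varepsilon_d=O(d^{-3/2}\sqrt{\ln d})$ in case (c), so $(1\pm\varepsilon_d)^{2/p}\to1$. The indices $j>m/(2s_0)$ carry a vanishing share of $\sum_{j>k}j^{-2/p}$. Summing over $j$ proves the claim.

In case (b), $T(x)=\E f_x^2\int_0^\infty(\cN_x(s)-k)_+\,ds$. For large $d$, \eqref{eq:vc} gives $|\cN_x-\E\cN_x|\le\E\cN_x/d+k$. The integral therefore lies between $(1-1/d)\,m\,\E\min(F_x,s_0)-2ks_0$ and $(1+1/d)m$. Both are $(1+o(1))m$.
\end{proof}

\subsection{Comparison with the Frobenius norm}

\begin{proposition}\label{prop:compare}
Let $1<p<2$. For every order $d$:
\begin{enumerate}
\item[(a)] $\|x\|\le N_p(x)\le K(p)\|x\|$ if $x$ has CP rank at most $2$;
\item[(b)] $\|x\|\le N_p(x)\le C(r,p)\|x\|$ if $x$ has CP rank at most $r$.
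\end{enumerate}
\end{proposition}

The lower bounds follow from Lemma~\ref{lem:mono}. Both upper bounds use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\|G\|_p^2\le\|H\|_p^2\;\E\big[G^2|H|^{p-2}\big]\big/\E|H|^p .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:compare}(a)]
Write $x=\alpha_1\bigotimes_j u_j+\alpha_2\bigotimes_j v_j$ with unit factors. By sign changes and continuity, we may assume $\rho_j:=\langle u_j,v_j\rangle=e^{-2(p-1)s_j}$ with $0<s_j<\infty$. For real $a,b$, (T2) with $q=2$ gives
\[
\frac{\|\langle\theta_j,au_j+bv_j\rangle\|_p}{\|\xi\|_p}=\sqrt{a^2+b^2+2\rho_jab}\le e^{-ps_j/2}\big\|ae^{B_{s_j}}+be^{-B_{s_j}}\big\|_p .
\]
Apply this to one mode at a time, conditionally on the others and with independent Brownian motions. Put $s=\sum s_j$, $\rho=e^{-2(p-1)s}$, $a=\alpha_1+\alpha_2$ and $b=\alpha_1-\alpha_2$. We obtain
\[
N_p(x)\le e^{-ps/2}\|a\cosh B_s+b\sinh B_s\|_p,\qquad \|x\|^2=\tfrac{1+\rho}2a^2+\tfrac{1-\rho}2b^2 .
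\]

Let $\mu_q=\E|\sinh B_s|^q$. We claim that
\begin{equation}\label{eq:sinh}
\mu_{p-2}/\mu_p\le2\rho/(1-\rho).
\end{equation}
By the Cameron--Martin theorem, the weight $e^{2B_v-2v}$ adds drift $2$ to $B$ on $[0,v]$. This multiplies $Z_s$ by at most $e^{4v}$. Since $p/2-1<0$,
\[
\E Z_s^{p/2}=\int_0^s\E\big[e^{2B_v}Z_s^{p/2-1}\big]dv\ge\E Z_s^{p/2-1}\int_0^se^{2(p-1)v}dv .
\]
Now (T3) and $\E|g|^p=(p-1)\E|g|^{p-2}$ give \eqref{eq:sinh}.

Use \eqref{eq:holder} with $H=\sinh B_s$. The cross term vanishes by symmetry, so
\[
N_p(x)^2\le e^{-ps}\mu_p^{2/p}\Big[a^2\Big(1+\frac{\mu_{p-2}}{\mu_p}\Big)+b^2\Big]\le\frac{2e^{-ps}\mu_p^{2/p}}{1-\rho}\,\|x\|^2 .
\]
The heat equation gives $\frac{d}{ds}\mu_p=\frac p2\big(p\mu_p+(p-1)\mu_{p-2}\big)$. So the last fraction has logarithmic derivative $(p-1)\big(\frac{\mu_{p-2}}{\mu_p}-\frac{2\rho}{1-\rho}\big)\le0$ in $s$. Its limit as $s\to0$ is $K(p)^2$.
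\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}(b)]
For $u=\bigotimes u_j$ and $v=\bigotimes v_j$ with unit factors, let $Q_{u_j}=I-u_ju_j^T$ and
\[
\|x\|_{u,\lambda}^2=\Big\langle x,\bigotimes_j(I+\lambda Q_{u_j})\,x\Big\rangle,\qquad \dist(u,v)^2=\sum_j\|Q_{u_j}-Q_{v_j}\|^2=\sum_j\big(1-\langle u_j,v_j\rangle^2\big).
\]
By \eqref{eq:holder} with $H=f_u$ and by \eqref{eq:tilt}, we have $N_p(x)\le\|x\|_{u,\lambda}$ when $1+\lambda=1/(p-1)$.

\emph{Nearby components.} Suppose $u,v^1,\dots,v^r$ have pairwise distances at most $R$. We show that, for every $\lambda>0$,
\begin{equation}\label{eq:cluster}
\|x\|_{u,\lambda}\le C(r,R,\lambda)\|x\|\qquad\text{on }\operatorname{span}(v^1,\dots,v^r).
\end{equation}
Put $v=v^1$ and $s_j=\|Q_{u_j}-Q_{v_j}\|$. Then $Q_{u_j}\preceq2Q_{v_j}+2s_j^2I$, which gives $\|x\|_{u,\lambda}\le e^{\lambda R^2}\|x\|_{v,2\lambda}$. Split the tensor space into $\R v$ and the subspaces
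\[
v_1\otimes\cdots\otimes v_{j-1}\otimes e\otimes(\R^n)^{\otimes(d-j)},
\]
where $j\le d$ and $e$ runs over an orthonormal basis of $v_j^\perp$. This splitting is orthogonal for both $\|\cdot\|$ and $\|\cdot\|_{v,2\lambda}$. In each displayed subspace, the component of $x$ involves only the last $d-j$ factors of $v^2,\dots,v^r$. Induction on $r$ proves \eqref{eq:cluster} with $C(r,R,\lambda)=e^{\lambda R^2}\sqrt{1+2\lambda}\,C(r-1,R,2\lambda)$ and $C(0,R,\lambda)=1$.

\emph{Distant components.} By (T5),
\[
\|(I+\lambda Q_{u_j})^{-1/2}(I+\lambda Q_{v_j})^{-1/2}\|\le1-\tfrac{\lambda}{2(1+\lambda)}\big(1-|\langle u_j,v_j\rangle|\big).
\]
Hence $|\langle x,x'\rangle|\le e^{-c_\lambda\dist(u,v)^2}\|x\|_{u,\lambda}\|x'\|_{v,\lambda}$ with $c_\lambda>0$.

Now suppose that $N_p$ tends to infinity along a sequence of unit tensors of rank at most $r$. Pass to a subsequence on which each distance between rank-one components is bounded or tends to infinity. Grouping the components at bounded distance gives $x=\sum_lx^{(l)}$. By \eqref{eq:cluster}, $N_p(x^{(l)})=O(\|x^{(l)}\|)$. By \eqref{eq:cluster} and the last estimate, $|\langle x^{(l)},x^{(l')}\rangle|=o(1)\|x^{(l)}\|\|x^{(l')}\|$ for $l\ne l'$. Thus $\sum_l\|x^{(l)}\|^2\to1$, and $N_p(x)$ is bounded by the triangle inequality. This is a contradiction.
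\end{proof}

\section{Arbitrary face-splitting sketching and the limits of trimming}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $n\ge3$, $p\in(1,2)$, $1<\beta<\beta_n(p)$ and $1\le D<K(p)$. For all large $d$, no face-splitting matrix with $m\le\beta^d$ rows satisfies \eqref{eq:D} on all tensors of CP rank at most two, for any $1\le k<m$.
\end{theorem}

\begin{remark} Two comments may help in reading the proof.
\begin{itemize}
\item \textbf{On the argument.} We measure a random rank-one tensor $x$. Near the trimming level, the measurements that matter follow power laws with exponents $q\le p$. Replacing $x$ by a random tangent vector at $x$ rescales such a power law by $K(q)\ge K(p)$. The rows are arbitrary, so this regularity must be deduced from \eqref{eq:D} itself.
\item \textbf{On border rank.} Tangent vectors are limits of rank-two tensors with diverging coefficients, and such cancellation is essential. Suppose $x$ is a combination of $r$ unit rank-one tensors with coefficients at most $R\|x\|$ in absolute value. Then $N_q(x)\le r^{1/q}R\|x\|$ for $0<q\le1$. By Theorem~\ref{thm:upper}(a), every base $\beta>1$ gives bounded distortion on this smaller class.
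\end{itemize}
\end{remark}

Assume that counterexamples to Theorem~\ref{thm:lower} exist along a sequence $d\to\infty$. Delete the zero rows, which does not change $T$. Write row $i$ as $w_i\,a_{i1}\otimes\cdots\otimes a_{id}$ with unit factors and $w_i>0$. Let $x_1,\dots,x_d$ be independent uniform unit vectors, and put $z=x_1\otimes\cdots\otimes x_{d-1}$ and $x=z\otimes x_d$. With $d'=\lfloor d/2\rfloor$ and $M=(n-1)d'$, define
\begin{gather*}
\xi_{ij}=\langle a_{ij},x_j\rangle,\qquad S_i=\sum_{j\le d}\ln|\xi_{ij}|,\qquad y_i=(Ax)_i,\\
c_i=c_i(z)=w_i^2\prod_{j<d}\xi_{ij}^2,\qquad V_i=\frac1M\sum_{j\le d'}(\xi_{ij}^{-2}-1).
\end{gather*}
Thus $y_i^2=c_i\xi_{id}^2\le c_i$. For each $i$, the $\xi_{ij}$ are independent copies of $\xi$. We write $o_P(1)$ for a variable that tends to zero in probability. Constants $C$ do not depend on $d$.

Choose $p_1\in(1,p)$ with $\beta<\beta_n(p_1)$. The Chernoff bound gives
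\begin{equation}\label{eq:max}
\PP\big(\max_iS_i>d\Lambda'(p_1)\big)\le m\,\beta_n(p_1)^{-d}\to0 .
\end{equation}

\subsection{Heavy and light rows}
Some rows may be so long that they are almost always trimmed. We first separate them from the rest. Let
\[
\phi_s(c)=\E\min(cg^2,s),\qquad \psi_s(c)=\min(c,s^{3/2}c^{-1/2})\le\min(c,s).
\]
Both increase in $s$, and $\phi_s$ is increasing and concave in $c$. The Gaussian density lies between $0.24$ and $0.4$ on $[-1,1]$. This gives, for $L\ge1$,
\begin{equation}\label{eq:phi}
c\,\phi_s'(c)=\phi_s(c)-s\,\PP(cg^2>s)\ge\tfrac1{10}\psi_s(c),\qquad \phi_s(c)-\phi_s(c/L)\le\sqrt L\,\psi_s(c).
\end{equation}
By \eqref{eq:D}, more than $k$ of the $c_i(z)$ are positive for every unit rank-one $z$. So there is a unique $\tau=\tau(z)>0$ with $\sum_i\PP_g(c_ig^2>\tau)=k$.

\begin{lemma}\label{lem:split}
There are constants $\alpha,C_0>0$ and, for each $d$, a level $t>0$ and a partition of the rows into light rows $\cL$ and heavy rows $\cH$, such that:
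\begin{enumerate}
\item[(a)] $\sum_{i\in\cL}\min(c_i(z),t)\le C_0$ for every unit rank-one $z$.
\item[(b)] $\PP(\tau\le t)\ge\alpha/2$, and on this event $\sum_{i\in\cL}\psi_\tau(c_i)\ge\alpha/2-o_P(1)$.
\item[(c)] Put $h_i=\min(1,\sqrt{t/c_i})$. For $a\in(0,1]$, we have $t\sum_{i\in\cH}h_i\le C_a$ whenever $\tau(z)\ge at$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the lower isometry bound.} We show that $\Psi:=\sum_i\psi_\tau(c_i)\ge1$ for every $z$. By \eqref{eq:dom}, some choice of $x_d$ leaves at most $k$ rows with $y_i^2>\tau$. These rows belong to $I=\{i:c_i>\tau\}$. Discard them, and then discard further rows of $I$ until $k$ rows are gone or $I$ is exhausted. This shows
\[
1\le T(x)\le\sum_{i\notin I}c_i+\tau(|I|-k)_+ .
\]
Since $|I|-k\le\sum_{i\in I}\PP_g(c_ig^2\le\tau)\le\sum_{i\in I}\sqrt{\tau/c_i}$, the right side is at most $\Psi$.

\emph{Step 2: the upper isometry bound.} Let $z'$ be another unit rank-one tensor and put $c_i'=c_i(z')$. Apply \eqref{eq:D} and \eqref{eq:dual} to $z\otimes u+z'\otimes u'$, and average over independent standard Gaussian vectors $u,u'$. We get
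\begin{equation}\label{eq:U}
\sum_i\phi_s(c_i+c_i')-ks\le2nD^2\qquad\text{for all }s>0.
\end{equation}
By \eqref{eq:phi}, $\sum_i\phi_\tau(c_i)-k\tau\ge\Psi/10$, so $\Psi\le20nD^2$. For $s\le\tau$ we have $\sum_i\phi_s(c_i)\ge ks$. Hence
\begin{equation}\label{eq:U1}
\sum_i\big[\phi_s(c_i+c_i')-\phi_s(c_i)\big]\le2nD^2\qquad\text{for }s\le\tau(z).
\end{equation}

Let $L=80nD^2$ and $\alpha=1/(20\sqrt L)$, and define $\nu_i$ by $\PP(c_i\le\nu_i)=\alpha$. Taking $s=L\tau$ in \eqref{eq:U} gives $\sum_i\phi_\tau((c_i+c_i')/L)-k\tau\le1/40$. By \eqref{eq:phi}, term $i$ is at least $\phi_\tau(c_i)-\sqrt L\,\psi_\tau(c_i)\one\{c_i'<Lc_i\}$. If $Lc_i\le\nu_i$, the indicator has mean at most $\alpha$ for random $z'$. Averaging over $z'$ and using $\Psi\ge1$, we obtain
\begin{equation}\label{eq:B}
\sum_{i:\,Lc_i>\nu_i}\psi_\tau(c_i)\ge\alpha/2\qquad\text{for every }z.
\end{equation}

\emph{Step 3: the partition.} Choose $t$ with $\PP(\tau<t)\le\alpha/2\le\PP(\tau\le t)$. Let $\cL=\{i:\nu_i<t\}$ and let $\cH$ be its complement. For each $i$, the event $\{\tau\ge t,\ c_i\le\nu_i\}$ has probability at least $\alpha/2$. Integrate \eqref{eq:U1} with $s=t$ over $\{\tau\ge t\}$ and use concavity:
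\[
\sum_i\big[\phi_t(\nu_i+c_i')-\phi_t(\nu_i)\big]\le4nD^2/\alpha\qquad\text{for every }z'.
\]
A light term is at least $\min(c_i',t)\phi_t'(2t)\ge\min(c_i',t)/30$. This proves (a).

A heavy term is at least $\nu_i\phi_t'(2\nu_i)\ge\psi_t(\nu_i)/30$ when $c_i'\ge\nu_i$. Averaging over $z'$ gives $\sum_{\cH}\psi_t(\nu_i)\le C$. By (T1), the density of $\ln c_i$ is $O(d^{-1/2})$. Therefore
\[
\E\sum_{\cH}\psi_t(c_i)\one\{Lc_i>\nu_i\}\le\sum_{\cH}\psi_t(\nu_i)\,\E\Big[\sqrt{\nu_i/c_i}\;\one\{Lc_i>\nu_i\}\Big]=O(d^{-1/2}).
\]
Together with \eqref{eq:B}, this proves (b).

For (c), a row with $c_i>t$ has $th_i=\psi_t(c_i)\le a^{-3/2}\psi_\tau(c_i)$, and $\Psi$ is bounded. Next, average \eqref{eq:U1} with $s=at$ over $z'$. Each heavy row with $c_i\le t$ contributes at least $(1-\alpha)t\,\phi_{at}'(2t)\ge(1-\alpha)a^{3/2}t/30$. So there are at most $C_a/t$ such rows.
\end{proof}

\subsection{The trimming level and the heavy rows}
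The next lemma describes the angles of a row once the size of its measurement is known.

\begin{lemma}\label{lem:cond}
Let $F\ge0$ be a function of $\xi_{i1},\dots,\xi_{id'}$. For $q\ge0$ we have $\E[F\mid S_i=d\Lambda'(q)]\le12\,\E_qF$. Further, let $\mathcal B$ be an event on $d'$ coordinates with $\sup_{0\le q\le q'}\PP_q(\mathcal B)\to0$, and let $\mathcal B_i$ be this event for row $i$. Then
\begin{equation}\label{eq:typ}
\sum_{i\in\cL}\min(y_i^2,t)\,\one\{\mathcal B_i,\ S_i\le d\Lambda'(q')\}=o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Tilting does not change conditional laws given $S_i$. So the conditional law has a density with respect to $\PP_q$ that is a ratio of two tilted densities. The numerator is that of a sum of $d-d'$ copies of $\ln|\xi|$. The denominator is that of a sum of $d$ copies, taken at its mean. By (T1), the ratio is at most $8\sqrt2<12$.

Now take the expectation of term $i$ in \eqref{eq:typ}. The part with $S_i\ge d\Lambda'(0)$ is $o(1)\,\E\min(y_i^2,t)$ by the first claim. The other part is at most $e\,\PP(\mathcal B)\,\E\min(y_i^2,t)$, because $\min(y_i^2,t)$ increases with $S_i$ and $\PP(S_i\ge d\Lambda'(0))\ge1/e$. Sum over $i$ using Lemma~\ref{lem:split}(a).
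\end{proof}

In the next two proofs, $\tilde x$ is obtained from $x$ by resampling the factor with a uniformly random index $J\le d'$. It has the law of $x$ and is independent of $J$.

\begin{lemma}\label{lem:scale}
The following hold.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $a>0$ with $\sum_{\cL}\min(y_i^2,at)\le\varepsilon+o_P(1)$.
\item[(b)] There is $a_0\in(0,1]$ with $\PP(\tau\ge a_0t)\to1$.
\item[(c)] There is $a_1\ge1$ with $\liminf\PP(|y|_{(k+1)}^2\le a_1t)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_s=\sum_{\cL}y_i^2\one\{y_i^2\le st\}$, so that $W_s\le C_0\max(1,s)$. Since $p<2$, \eqref{eq:tilt} gives $\E_q\xi^{-2}>n$ on $[0,p]$. By compactness, there are $\Gamma>1$ and $\kappa>0$ with $\E_q[\xi^{-2}\one\{\xi^{-2}\le\Gamma\}]\ge(1+2\kappa)n$ on this interval.

Resampling multiplies $y_i^2$ by $\xi_{iJ}^{-2}\tilde\xi_{iJ}^2$, where $\tilde\xi_{iJ}^2\le1$ has mean $1/n$. Hence
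\[
\E[W_{\Gamma s}(\tilde x)\mid x]\ge\sum_{\cL}y_i^2\one\{y_i^2\le st\}\cdot\frac1{nd'}\sum_{j\le d'}\xi_{ij}^{-2}\one\{\xi_{ij}^{-2}\le\Gamma\}.
\]
By Chebyshev's inequality, the last factor is at least $1+\kappa$ with $\PP_q$-probability tending to one, uniformly on $[0,p]$. So \eqref{eq:max} and \eqref{eq:typ} give, for fixed $s$,
\begin{equation}\label{eq:grow}
\E[W_{\Gamma s}(\tilde x)\mid x]\ge(1+\kappa)W_s(x)-o_P(1).
\end{equation}
All these variables are bounded, so bounds up to $o_P(1)$ pass to expectations and conditional expectations.

(a) Iterating \eqref{eq:grow} downward from $W_1\le C_0$ gives $W_{\Gamma^{-l}}\le C_0(1+\kappa)^{-l}+o_P(1)$. Also $\sum_{\cL}\min(y_i^2,at)\le W_s+C_0a/s$ for $s\le1$. Choose $s$, and then $a$, small.

(b) We have $\min(c_i,at)\le n\,\E[\min(y_i^2,at)\mid z]$. By (a), $\sum_{\cL}\min(c_i,a_0t)\le\alpha/4+o_P(1)$ for small $a_0$. Comparing with Lemma~\ref{lem:split}(b) shows that $\PP(\tau<a_0t)\to0$.

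(c) Lemma~\ref{lem:split}(b) gives $\liminf\E\sum_{\cL}\psi_t(c_i)\ge\alpha^2/4$. For $s\ge1$, the rows with $c_i>st$ contribute at most $C_0/\sqrt s$ to this sum. So $\liminf\E W_s\ge\alpha^2/(8n)$ for large $s$. Iterating \eqref{eq:grow} upward gives $a_1\ge1$ with $\liminf\E W_{a_1}\ge2D^2$. As $W_{a_1}$ is bounded, $\liminf\PP(W_{a_1}>D^2)>0$. On that event $W_{a_1}>T(x)$, so some row with $y_i^2\le a_1t$ is trimmed.
\end{proof}

\begin{lemma}\label{lem:heavy}
For every fixed $R$, we have $t\sum_{i\in\cH}h_i\one\{V_i\le R\}=o_P(1)$.
\end{lemma}

\begin{proof}
Fix $s\in(0,1)$ and put $\pi_s=\PP(|\xi|\le s)\ge s$. Let $n_i$ count the indices $j\le d'$ with $|\xi_{ij}|\le s$. Let $\mathcal E=\{\tau\ge a_0t\}$ and
\[
H(l)=\E\Big[\one_{\mathcal E}\;t\sum_{\cH}h_i\one\{n_i\le l\}\Big].
\]
By Lemma~\ref{lem:split}(c), $H$ is bounded. For $l+1\le\pi_sd'/4$, consider
\[
\E\Big[\one_{\mathcal E}(x)\one_{\mathcal E}(\tilde x)\;t\sum_{\cH}h_i(x)\,\one\{n_i(x)\le l,\ |\xi_{iJ}|>s\ge|\tilde\xi_{iJ}|\}\Big].
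\]
By Lemma~\ref{lem:scale}(b), removing $\one_{\mathcal E}(\tilde x)$ changes this by $o(1)$, uniformly in $l$. So it is at least $\frac34\pi_sH(l)-o(1)$.

On the event inside the sum, $h_i(\tilde x)\ge h_i(x)$ and $n_i(\tilde x)\le l+1$. Since $J$ is independent of $\tilde x$, the same expectation is at most $\frac{l+1}{d'}H(l+1)\le\frac14\pi_sH(l+1)$.

Thus $H(l)\le H(l+1)/3+o(1)$. Iterating gives $H(\lfloor\pi_sd'/8\rfloor)\to0$. Finally, $n_i>\pi_sd'/8$ implies $V_i\ge s(s^{-2}-1)/(8(n-1))$, which exceeds $R$ for small $s$.
\end{proof}

\subsection{The light rows follow a power law}
Put $\ell_i=\ln(|y_i|/\sqrt t)$ and fix $q_0\in(1,p)$. Let $\cJ$ be the set of light rows for which $w_ie^{d\Lambda'(q_i)}=\sqrt t$ has a solution $q_i\in[q_0,p]$. For these rows $\ell_i=S_i-d\Lambda'(q_i)$.

Fix $B\ge1$ and let $\cW=\cW(x)=\{i\in\cJ:|\ell_i|\le B\}$. By Lemma~\ref{lem:split}(a), $t|\cW|\le C_0e^{2B}$ for every $x$. Call row $i$ \emph{regular} if $V_i\le2/(q_0-1)$ and $\max_{j\le d'}\xi_{ij}^{-2}\le d/\ln d$. We have
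\begin{equation}\label{eq:reg}
\E\;t\sum_{i\in\cW}\Big(\big|V_i-\tfrac1{q_i-1}\big|+\one\{i\text{ is not regular}\}\Big)\to0 .
\end{equation}
Indeed, $i\in\cW$ means that $S_i=d\Lambda'(q)$ with $q=q_i+O(1/d)$. For such $q$, the variable $\xi^{-2}$ has a uniformly bounded $\PP_q$-moment of some order greater than one. So \eqref{eq:reg} follows from Lemma~\ref{lem:cond}, the law of large numbers with \eqref{eq:tilt}, and a union bound.

\begin{lemma}\label{lem:profile}
Let $\omega_i$, $i\in\cJ$, be deterministic, uniformly Lipschitz functions supported in $[-B,B]$, with $\int\omega_i(\ell)e^{-q_i\ell}d\ell=0$. Then $G:=t\sum_{\cJ}\omega_i(\ell_i)=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\nabla$ be the spherical gradient in $x_1,\dots,x_{d'}$, and put $\gamma_i=\nabla\ell_i/\sqrt M$. Then $\|\gamma_i\|^2=V_i$. Both $\gamma_i$ and regularity depend only on the first $d'$ factors.

\emph{Step 1: few gradients share a direction.} Fix $\varepsilon>0$ and let
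\[
Y(x)=\max_{\|v\|=1}\;t\,\#\{i\in\cW(x)\text{ regular}:|\langle\gamma_i,v\rangle|\ge\varepsilon\},
\]
where $v$ ranges over tangent vectors. We show that $\E Y\to0$.

Fix an integer $Q$. Form $x^1,\dots,x^Q$ from $x$ by independently resampling its last $d_0$ factors, where $d_0$ is a large constant. By (T1), $\PP(i\in\cW(x^2)\mid x^1)=O(B/\sqrt{d_0})$. So we can choose $d_0$ with $\E\,t|\cW(x^1)\cap\cW(x^2)|\le Q^{-2}$. Let $v^l$ attain $Y(x^l)$, and let $\mathcal C$ be the union of the $Q$ sets being counted. Then
\[
\E\,t|\mathcal C|\ge Q\,\E Y-1 .
\]

We now build a single rank-one tensor on which many rows of $\mathcal C$ are large. Draw the last $d_0$ factors afresh. There is a constant $B'>0$ such that each $i\in\mathcal C$ then has $\ell_i\ge-B'$ with probability at least $1/2$. Independently, let $v=\varepsilon^{-1}(B'+1)\sum_lg_lv^l$ with independent standard Gaussians $g_l$. For $i\in\mathcal C$, the Gaussian variable $\langle\gamma_i,v\rangle$ has standard deviation at least $B'+1$. So, with probability at least $1/8$, we have $\langle\gamma_i,v\rangle\ge B'+1$ while $\|v\|$ is below a constant independent of $d$.

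For $j\le d'$, replace $x_j$ by the normalization of $x_j+v_j/\sqrt M$. This changes $\ell_i$ by
\[
\sum_{j\le d'}\Big[\ln\Big|1+\frac{\langle a_{ij},v_j\rangle}{\xi_{ij}\sqrt M}\Big|-\frac12\ln\Big(1+\frac{\|v_j\|^2}M\Big)\Big]=\langle\gamma_i,v\rangle+O\Big(\frac{\|v\|^2}{\ln d}\Big),
\]
by regularity. For large $d$, each $i\in\mathcal C$ therefore ends with $y_i^2\ge t$ with probability at least $1/16$. Lemma~\ref{lem:split}(a) holds for every rank-one tensor, so $t|\mathcal C|\le16C_0$. Thus $\limsup\E Y\le(16C_0+1)/Q$ for every $Q$, as required.

Let $\Theta=\max_{\|v\|=1}t\sum_{\cW}|\langle\gamma_i,v\rangle|$. The regular rows contribute at most $C(\varepsilon+Y)$, and $Y$ is bounded. The contribution of the other rows tends to zero in $L_2$, by Cauchy--Schwarz and \eqref{eq:reg}. As $\varepsilon$ is arbitrary, $\E\Theta^2\to0$.

\emph{Step 2: integration by parts.} Put $\chi_i(\ell)=(q_i-1)e^{q_i\ell}\int_{-\infty}^\ell\omega_i(u)e^{-q_iu}du$. These functions are supported in $[-B,B]$, are uniformly bounded in $C^1$, and satisfy $\chi_i'-q_i\chi_i=(q_i-1)\omega_i$. Consider the $C^1$ vector field $X=\frac tM\sum_{\cJ}\chi_i(\ell_i)\nabla\ell_i$.

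Linear functions on $\mathbb S^{n-1}$ are eigenfunctions of the Laplacian with eigenvalue $-(n-1)$. Hence $\operatorname{div}\nabla\ell_i=-M(1+V_i)$, and
\[
\operatorname{div}X=t\sum_{\cJ}\big[V_i(\chi_i'-\chi_i)-\chi_i\big](\ell_i).
\]
If $V_i$ is replaced by $1/(q_i-1)$, the bracket becomes $\omega_i$. So $\E|\operatorname{div}X-G|\to0$ by \eqref{eq:reg}. The function $G$ is Lipschitz and is bounded uniformly in $d$. Therefore
\[
\E G^2=\E[G\operatorname{div}X]+o(1)=-\E\langle\nabla G,X\rangle+o(1)\le C\,\E\Theta^2+o(1)\to0. \qedhere
\]
\end{proof}

\subsection{Testing on tangent tensors}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $K_0\in(D,K(p))$ and $\eta>0$ with $D^2(1+n\eta^2)<K_0^2$. Given $x$, take independent standard Gaussian vectors $u_j\in x_j^\perp$ for $j\le d'$ and $u_d\in\R^n$. Put
\[
x'=\frac1{\sqrt M}\sum_{j\le d'}x_1\otimes\cdots\otimes u_j\otimes\cdots\otimes x_d+\eta\,z\otimes u_d .
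\]
This is the derivative of a curve of rank-one tensors. It is thus a limit of tensors of rank at most two, and \eqref{eq:D} holds for it by continuity. Given $x$, we have $\E\|x'\|^2=1+n\eta^2$, and $(Ax')_i$ is a centered Gaussian with variance $\sigma_i^2=y_i^2V_i+\eta^2c_i$. Define
\[
\Delta_i(s)=\phi_s(\sigma_i^2/K_0^2)-\min(y_i^2,s).
\]
Apply \eqref{eq:dual} to $x'/K_0$ at the level $s_x=|y|_{(k+1)}^2$, and average over the $u_j$:
\[
1>\frac{D^2(1+n\eta^2)}{K_0^2}\ge T(x)+\sum_i\Delta_i(s_x)\ge1+\sum_i\Delta_i(s_x).
\]
By Lemma~\ref{lem:scale}(c), we reach a contradiction once we show that, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:goal}
\inf_{0<s\le a_1t}\ \sum_i\Delta_i(s)\ge-C\varepsilon-o_P(1),
\end{equation}
with $C$ independent of $\varepsilon$.

With $\mu=\min(y_i^2,s)$, we have $-\Delta_i(s)\le\mu\,\PP_g(\sigma_i^2g^2<K_0^2\mu)\le K_0\mu^{3/2}/\sigma_i$. For $s\le a_1t$ this gives two bounds:
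\begin{equation}\label{eq:loss}
-\Delta_i(s)\le\frac{C\,t\,h_i}{\sqrt{\xi_{id}^2V_i+\eta^2}},\qquad -\Delta_i(s)\le\frac{C\min(y_i^2,t)\min(1,e^{-\ell_i})}{\sqrt{V_i+\eta^2}} .
\end{equation}
Choose $q_0\in(1,p)$ with $q_0-1\le\varepsilon^2$. We split the rows into four groups.

\textbf{Heavy rows.} Average the first bound in \eqref{eq:loss} over $x_d$. The function $V\mapsto\E(\xi^2V+\eta^2)^{-1/2}$ is bounded and vanishes at infinity. By Lemmas~\ref{lem:split}(c), \ref{lem:scale}(b) and \ref{lem:heavy}, the sum of these averages is $o_P(1)$. By Markov's inequality given $z$, the heavy rows contribute at least $-o_P(1)$.

\textbf{Light rows with $w_ie^{d\Lambda'(p)}<\sqrt t$.} By \eqref{eq:max}, with probability tending to one all of them have $y_i^2\le e^{-cd}t$, for some constant $c>0$. By Lemma~\ref{lem:scale}(a), they contribute at least $-\varepsilon-o_P(1)$.

\textbf{Light rows with $w_ie^{d\Lambda'(q_0)}>\sqrt t$.} Let $m_0$ be their number and put $q'=2q_0-1$. Lemma~\ref{lem:split}(a) gives $t\,m_0\,\PP(S_i\ge d\Lambda'(q_0))\le C_0$. By Cram\'er's theorem, $t\,m_0\,\PP(S_i>d\Lambda'(q'))\to0$. So the rows with $S_i>d\Lambda'(q')$ contribute at least $-o_P(1)$.

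Under $\PP_q$, the variable $V_i$ is stochastically decreasing in $q$, and its mean under $\PP_{q'}$ is $1/(2(q_0-1))$. Hence \eqref{eq:typ} applies to the event $V_i<1/(4(q_0-1))$. By the second bound in \eqref{eq:loss}, this group contributes at least $-C\varepsilon-o_P(1)$.

\textbf{Rows in $\cJ$.} Lemma~\ref{lem:scale}(a) handles all $s\le at$, for a small $a$. Replacing $s$ by a number in $[s,(1+\varepsilon)s]$ lowers $\sum_{\cJ}\Delta_i$ by at most $C\varepsilon$, by Lemma~\ref{lem:split}(a). It therefore suffices to treat finitely many fixed values of $\lambda=s/t$.

Let $\zeta(\ell)=\min(1,(B-|\ell|)_+)$. For large $B$,
\[
\sum_{\cJ}(1-\zeta(\ell_i))\Delta_i(s)\ge-C\varepsilon-o_P(1).
\]
Here we use \eqref{eq:loss} for $\ell_i>B-1$, and Lemma~\ref{lem:scale}(a) for $\ell_i<1-B$. In the remaining sum, drop $\eta^2c_i$ from $\sigma_i^2$. Since $\phi_s$ is $1$-Lipschitz, \eqref{eq:reg} gives
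\[
\sum_{\cJ}\zeta(\ell_i)\Delta_i(s)\ge t\sum_{\cJ}(\zeta\Omega_i)(\ell_i)-o_P(1),\qquad \Omega_i(\ell)=\phi_\lambda\Big(\frac{e^{2\ell}}{(q_i-1)K_0^2}\Big)-\min(e^{2\ell},\lambda).
\]
A shift of the integration variable shows that
\[
\int\Omega_i(\ell)e^{-q_i\ell}d\ell=\Big[\Big(\frac{K(q_i)}{K_0}\Big)^{q_i}-1\Big]\int\min(e^{2\ell},\lambda)\,e^{-q_i\ell}d\ell .
\]
Since $K(q_i)\ge K(p)>K_0$, this is bounded below by a positive constant. The integrals converge uniformly for $q_i\in[q_0,p]$. So $\int\zeta\Omega_ie^{-q_i\ell}d\ell\ge0$ for all $i$ once $B$ is large. Subtracting a nonnegative multiple of $\zeta$ gives $\omega_i\le\zeta\Omega_i$ as in Lemma~\ref{lem:profile}. That lemma yields $t\sum_{\cJ}(\zeta\Omega_i)(\ell_i)\ge-o_P(1)$.

Adding the four groups proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:upper}(c) after rescaling.

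Let $D=K(p_\delta)$. For $1<p<p_\delta$ we have $D<K(p)$, so Theorem~\ref{thm:lower} gives $\liminf m_r^{1/d}\ge\beta_n(p)$ for all $r\ge2$. For $p_\delta<p<2$ we have $K(p)<D$, so Theorem~\ref{thm:upper}(a) and Proposition~\ref{prop:compare}(a) give $\limsup m_2^{1/d}\le\beta_n(p)$. Letting $p\to p_\delta$ proves (b) and the lower bound in (c).

Theorem~\ref{thm:upper}(b) gives the upper bound $\beta_n(2)$, and $p_\delta\to2$ as $\delta\to0$. Finally, fix $p\in(1,2)$. When $\delta$ is so close to $1$ that $D>C(r,p)$, Theorem~\ref{thm:upper}(a) and Proposition~\ref{prop:compare}(b) give $\limsup m_r^{1/d}\le\beta_n(p)$. Letting $p\to1$ completes (c).
\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}
For fixed $n\ge3$, the exponential factor in the trimmed RIP of \cite{SR} can be removed at rank one by reweighting the rows. From rank two on, no face-splitting design removes it. At rank two we found the optimal base for every distortion, and at every higher fixed rank we found its limits as $\delta\to0$ and $\delta\to1$.

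Several questions remain. We do not know the exact base for $r\ge3$ at intermediate $\delta$. Our lower bound is asymptotic and gives no explicit order beyond which it applies. It also excludes $n=2$, where $\ln|\xi|$ is not log-concave. Finally, our results concern norm preservation by trimming. They do not rule out recovery from fewer face-splitting measurements by methods that avoid a trimmed RIP.

\begin{thebibliography}{99}
\bibitem{Warren} H.~E.~Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968).
\bibitem{Nelson} E.~Nelson, The free Markoff field, \emph{J. Funct. Anal.} 12 (1973).
\bibitem{LWZ} R.~LePage, M.~Woodroofe and J.~Zinn, Convergence to a stable distribution via order statistics, \emph{Ann. Probab.} 9 (1981).
\bibitem{Bou} P.~Bougerol, Exemples de th\'eor\`emes locaux sur les groupes r\'esolubles, \emph{Ann. Inst. H. Poincar\'e B} 19 (1983).
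\bibitem{BK} R.~Bhatia and F.~Kittaneh, On the singular values of a product of operators, \emph{SIAM J. Matrix Anal. Appl.} 11 (1990).
\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi, Theory of classification: a survey of some recent advances, \emph{ESAIM Probab. Stat.} 9 (2005).
\bibitem{RA} A.~Ruzmaikina and M.~Aizenman, Characterization of invariant measures at the leading edge for competing particle systems, \emph{Ann. Probab.} 33 (2005).
\bibitem{LV} L.~Lov\'asz and S.~Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007).
\bibitem{dSL} V.~de~Silva and L.-H.~Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008).
\bibitem{AKO} A.~Andoni, R.~Krauthgamer and K.~Onak, Streaming algorithms via precision sampling, \emph{FOCS} (2011).
\bibitem{AK} T.~D.~Ahle and J.~B.~T.~Knudsen, Almost optimal tensor sketch, arXiv:1909.01821 (2019).
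\bibitem{Ahle} T.~D.~Ahle, M.~Kapralov, J.~B.~T.~Knudsen, R.~Pagh, A.~Velingker, D.~P.~Woodruff and A.~Zandieh, Oblivious sketching of high-degree polynomial kernels, \emph{SODA} (2020).
\bibitem{MA} R.~A.~Meyer and H.~Avron, Hutchinson's estimator is bad at Kronecker-trace-estimation, arXiv:2309.04952 (2023).
\bibitem{CEMT} C.~Cama\~no, E.~N.~Epperly, R.~A.~Meyer and J.~A.~Tropp, Faster linear algebra algorithms with structured random matrices, arXiv:2508.21189 (2025).
\bibitem{MSW} R.~A.~Meyer, W.~Swartworth and D.~P.~Woodruff, Understanding the Kronecker matrix-vector complexity of linear algebra, arXiv:2502.08029 (2025).
\bibitem{SR} S.~Suryanarayanan and E.~Rebrova, On trimming tensor-structured measurements and efficient low-rank tensor recovery, arXiv:2502.02843 (2025).
\bibitem{BM} L.~Beretta and C.~Musco, A tight analysis of Khatri-Rao oblivious subspace embeddings, arXiv:2608.28094 (2026).
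\end{thebibliography}

\end{document}
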